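# Two-Way Source-Channel Coding without Source-Channel Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated sources can sometimes be exchanged over a discrete memoryless two-way channel (DM-TWC) faster than separate coding allows, but the standard examples tailor the source to the channel. We ask what remains possible when the source is chosen first. For almost lossless exchange of the doubly symmetric binary source with crossover probability $p$, we measure efficiency by the conditional entropy delivered per channel use in each direction. On every DM-TWC, this efficiency converges as $p\to0$ to the supremum of the efficiencies of all additive sources on finite abelian groups. The limit exceeds the equal-rate capacity if and only if that capacity lies below Shannon's outer bound. It equals the outer bound when the outputs depend on the inputs only through their modulo sum. On the binary multiplying channel it lies between $0.6887$ and $0.6943$, whereas the capacity is at most $0.6463$. We do not evaluate the limit for general channels. We also construct a channel-independent family of sources that reaches every interior point of the outer bound of every DM-TWC.

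## I. Introduction

Shannon's outer bound for the two-way channel [2] allows dependent channel inputs, which terminals holding independent messages cannot produce for free. Correlated sources can supply this dependence. Shannon gave a source that meets the outer bound of the binary multiplying channel when sent uncoded. Weng, Alajaji, and Linder [1, Example 2] use a similar source to show that joint source-channel coding (JSCC) can outperform separate source-channel coding (SSCC).

Both sources avoid exactly the input pair that the channel handles badly. In this paper we ask whether such matching is needed. Our main test case is a source with no connection to any channel: two uniform binary strings that differ in a small fraction of their positions.

### A. Literature Review

The capacity region of a general DM-TWC is unknown. Han [3] improved Shannon's inner bound by adaptive coding, and Hekstra and Willems [4] improved the outer bound for single-output channels. Recent bounds for the multiplying channel appear in [5]. Symmetry conditions under which Shannon's two bounds agree are given in [6].

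For correlated sources, Gündüz *et al.* [7, Section VIII] adapted the correlation-preserving codes of [8] to DM-TWCs. An adaptive hybrid scheme is developed in [1], where SSCC is also shown to be optimal for almost lossless transmission over symmetric channels. Maor and Merhav [9] proved separation for two independent one-way channels, and Orlitsky [10] studied the exchange of similar files over noiseless links.

### B. Notation and Problem Setup

Alphabets are finite, logarithms are binary, $h$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. The indices $j$ and $j'$ denote the two distinct terminals.

The source pairs $(S_1,S_2)$ are i.i.d., and the channel $P_{Y_1,Y_2|X_1,X_2}$ is memoryless. In an $(N,K)$ code, terminal $j$ sends $X_{j,t}=f_{j,t}(S_j^K,Y_j^{t-1})$ for $t\in[N]$ and then estimates $S_{j'}^K$ from $(S_j^K,Y_j^N)$. The code is *non-adaptive* if the encoders ignore past outputs. A rate $\kappa$ is *achievable* if there are codes, one for each $K$, with $K/N\to\kappa$ and vanishing block error probability.

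In the doubly symmetric binary source DSBS$(p)$, $S_1$ is a uniform bit and $S_2$ is obtained by flipping it with probability $p$.

### C. Related Work and Approach

Applying one linear map to two strings gives additive shares of the image of their difference. This is the idea of Körner and Marton [11], which Nazer and Gastpar [12] carried to multiple-access channels. If the strings differ in a single position, the shares represent an *arbitrary* function of that position. Two-server private information retrieval [13] rests on this fact.

We take the function to be a random codebook. The terminals can then jointly transmit the codeword of a message that neither knows, namely the position of their disagreement. Our non-commutative variant uses permutation correlations like those studied in nonlocality [14].

### D. Summary of Contributions

- **Forward results.** The efficiency of DSBS$(p)$ has a limit as $p\to0$, and no additive source exceeds it on any channel (Theorem 1). Corollaries 1 and 2 give single-letter lower bounds.
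- **Complete theorems.** For small $p$, the DSBS beats SSCC on every channel on which some source with equal conditional entropies does (Theorem 2). It approaches the outer bound on all modulo-sum channels (Theorem 3).
- **Channel-independent sources.** One explicit family reaches the interior of the outer bound of every DM-TWC (Theorem 4). No single source with equal conditional entropies attains the bound on all channels (Proposition 1).
- **Examples.** We treat the multiplying channel and a sequence of channels on which the gain over SSCC tends to its largest possible value, two. Attaining that gain with the DSBS requires adaptive coding.

Section II contains preliminaries, and Sections III and IV give the forward results. Section V presents the complete theorems, Section VI the examples, and Section VII the conclusions. Longer proofs are in the appendix.

## II. Preliminaries

### A. Definitions

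**Definition 1.** A source $S=(S_1,S_2)$ is *balanced* if $H(S_1|S_2)=H(S_2|S_1)=:H_S>0$. Its *efficiency* $\eta(S)$ on a given channel is the supremum of $\kappa H_S$ over achievable rates $\kappa$. We write $\eta(p)$ for the efficiency of DSBS$(p)$.

**Definition 2.** An *additive pair* has the form $(U_1,U_2)=(U_1,U_1+Z)$, where $U_1$ is uniform on a finite abelian group $G$ and $Z\sim\nu$ is independent of $U_1$.

In an additive pair, $U_2$ is also uniform and independent of $Z$. The pair is a balanced source when $H(Z)>0$. The DSBS is the case $G=\mathbb Z_2$.

### B. Capacity Bounds

Let $C$ be the largest $R$ for which $(R,R)$ lies in the capacity region. The equal-rate value of Shannon's outer bound is
$$C_{\rm O}=\max_{P_{X_1,X_2}}\min\{I(X_1;Y_2|X_2),\,I(X_2;Y_1|X_1)\}.$$
Every balanced source satisfies
$$C\le\eta(S)\le C_{\rm O}\le 2C.\tag{1}$$
Here $C$ is the efficiency of SSCC, that is, of Slepian–Wolf coding [15] followed by channel coding. The middle inequality is [7, Proposition 8.2]. The last follows by time division, since each one-way capacity is at least $C_{\rm O}$. We assume $C_{\rm O}>0$, as otherwise all efficiencies vanish.

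We use shared randomness freely in code constructions. Error probabilities are averages, so the randomness can be fixed at the end. In particular, shared uniform offsets let a channel code carry dependent or non-uniform messages.

### C. Threshold Lists

We need the following form of threshold decoding.

**Lemma 1.** Let $(A^n,B^n,Y^n)$ be i.i.d. and $R<I(A;Y|B)$. For $P(b^n,y^n)>0$, define
$$\mathcal L(b^n,y^n)=\{a^n: P(y^n|a^n,b^n)\ge 2^{nR}P(y^n|b^n)\}.$$
This set has $P(\cdot|b^n)$-measure at most $2^{-nR}$. Moreover,
$$\Pr\{A^n\notin\mathcal L(B^n,Y^n)\}\le\frac{c}{n(I(A;Y|B)-R)^2},$$
where $c$ depends only on $|\mathcal Y|$.

*Proof.* The first claim is Markov's inequality, because $\sum_{a^n}P(a^n|b^n)P(y^n|a^n,b^n)=P(y^n|b^n)$. The second is Chebyshev's inequality, because the second moments of $\log P(Y|A,B)$ and $\log P(Y|B)$ are bounded in terms of $|\mathcal Y|$. ∎

## III. Forward JSCC Theorem for Nearly Identical Strings

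### A. List Codes for Additive Pairs

Suppose the terminals hold an additive pair of their choice, with no limit on its entropy. Their task is only to narrow down the difference $Z$.

**Definition 3.** An $(n,R,\delta)$ *list code* consists of an additive pair, encoders $X_{j,t}=f_{j,t}(U_j,Y_j^{t-1})$ for $t\in[n]$, and lists $\mathcal L_j(U_j,Y_j^n)\subseteq G$. For $j=1,2$, we require
$$\nu(\mathcal L_j)\le2^{-nR}\ \text{ always},\qquad \Pr\{Z\notin\mathcal L_j\}\le\delta .$$
Let $C_{\rm sync}$ be the supremum of the rates $R$ for which there are $(n,R,\delta_n)$ list codes with $\delta_n\to0$.

### B. Main Result

**Theorem 1 (High-Correlation Limit).** For every DM-TWC,
$$\lim_{p\to0}\eta(p)=C_{\rm sync}=\sup_S\eta(S),$$
where the supremum is over all additive pairs with $H(Z)>0$ on all finite abelian groups.

The proof is in Appendix A. We cut the strings into blocks that rarely contain more than one disagreement. A two-bit exchange indicates whether a block contains one, and whether it is $0\to1$ or $1\to0$.

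For such a block, each position $i$ receives a random label $z(i)\sim\nu$, and each terminal adds the labels of its ones. The two sums differ by the label of the disagreement, up to the known sign. A list code then leaves only one position with a plausible label.

## IV. Single-Letter Achievability Results

### A. Symbol-by-Symbol Mappings

**Corollary 1.** Let $(U_1,U_2)$ be any additive pair, and let $X_j=f_j(U_j)$ for arbitrary maps $f_j:G\to\mathcal X_j$. Then
$$C_{\rm sync}\ge\min\{I(Z;Y_1|U_1),\,I(Z;Y_2|U_2)\}.$$

*Proof.* Take $n$ independent copies of the pair and send $f_j(U_{j,t})$ at time $t$. Terminal $j$ applies Lemma 1 with $(A,B,Y)=(Z,U_j,Y_j)$. Since $Z$ is independent of $U_j$, the conditional measure in the lemma is $\nu^n$. ∎

The right side resembles the condition in [7]. Here, however, the pair is a design variable unrelated to the actual source, and $H(Z)$ is unconstrained.

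### B. Arbitrary Input Distributions

The next scheme produces any joint input distribution after a preliminary exchange. That exchange is not wasted, because it also shortens the lists.

**Corollary 2.** With $L=\log\max\{|\mathcal X_1|,|\mathcal X_2|\}$,
$$C_{\rm sync}\ge C+\frac{C}{L+C}\,(C_{\rm O}-C).\tag{2}$$

*Proof.* Let $P_{X_1,X_2}$ attain $C_{\rm O}$, and fix $0<\epsilon<C$. Put $Z_j=(X_j,E_j)$, where $E_1$, $E_2$, and $(X_1,X_2)$ are independent and $H(E_j)=L-H(X_j)$. Then $H(Z_j)=L$.

Label the values of each $Z_j$ by elements of a large prime field $\mathbb F$. Consider the additive pair on $\mathbb F^n\times\mathbb F^n$ with difference $(Z_1^n,Z_2^n)$, and write $U_j=(U_j^{(1)},U_j^{(2)})$.

Linear source codes achieve the entropy. Hence there are linear maps $M_j$, each taking at most $2^{n(L+\epsilon)}$ values, such that $Z_j^n$ can be recovered from $M_jZ_j^n$ with vanishing error. Terminal $j'$ sends $M_jU_{j'}^{(j)}$ to terminal $j$. An ordinary two-way code carries both messages in $\lceil n(L+\epsilon)/(C-\epsilon)\rceil$ channel uses. Terminal $j$ obtains $M_jZ_j^n$ by subtraction and decodes $Z_j^n$.

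In the next $n$ channel uses, terminal $j$ sends the component $X_j^n$ of its decoded sequence. Apart from an event of vanishing probability, these inputs are i.i.d. with law $P_{X_1,X_2}$.

Terminal 2 lists the pairs $(z_1^n,z_2^n)$ in which $z_2^n$ is its decoded sequence and $z_1^n$ lies in the list of Lemma 1. We apply that lemma with $(A,B,Y)=(Z_1,Z_2,Y_2)$ and $R=C_{\rm O}-\epsilon$, noting that $I(Z_1;Y_2|Z_2)=I(X_1;Y_2|X_2)$. If $P(z_2^n)>2^{-n(L-\epsilon)}$, the terminal uses the empty list instead.

The resulting list contains the true difference with probability tending to one, and its measure is at most $2^{-n(L+C_{\rm O}-2\epsilon)}$. Terminal 1 acts symmetrically. Letting $\epsilon\to0$ gives the rate $(L+C_{\rm O})/(1+L/C)$, which equals the right side of (2). ∎

## V. Complete JSCC Theorems and a Converse Result

### A. Complete JSCC Theorems

**Theorem 2 (The DSBS as a Test for Separation).** For every DM-TWC, exactly one of the following holds.

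1. $C=C_{\rm O}$, and SSCC is optimal for the almost lossless exchange of every balanced source.
2. $C<C_{\rm O}$, and SSCC is strictly suboptimal for DSBS$(p)$ for all sufficiently small $p>0$.

*Proof.* The first case follows from (1). The second follows from Theorem 1 and (2). ∎

We call a DM-TWC a *modulo-sum channel* if $\mathcal X_1=\mathcal X_2$ is a finite abelian group and the law of $(Y_1,Y_2)$ depends only on $X_1+X_2$. The channel that follows the sum is arbitrary, so Shannon's two bounds need not agree.

**Theorem 3 (Modulo-Sum Channels).** On a modulo-sum channel, with $Z=X_1+X_2$,
$$\lim_{p\to0}\eta(p)=C_{\rm O}=\max_{P_Z}\min\{I(Z;Y_1),\,I(Z;Y_2)\}.$$

*Proof.* Every input distribution satisfies
$$I(X_{j'};Y_j|X_j)\le H(Y_j)-H(Y_j|Z)=I(Z;Y_j),$$
so $C_{\rm O}$ is at most the stated maximum. Conversely, apply Corollary 1 with $X_1=-U_1$ and $X_2=U_2$. The sum of the inputs is $Z$, and $I(Z;Y_j|U_j)=I(Z;Y_j)$. Theorem 1 and (1) finish the proof. ∎

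Theorem 3 has a lossy form. Fix $\beta\in(0,1)$ and require Hamming distortion $\beta p$ in both directions. The genie-aided bound [1, Lemma 2] gives $\kappa\,[h(p)-h(\beta p)]\le C_{\rm O}$. The terminals can meet the distortion target by exchanging a fraction $1-\beta$ of their symbols and using their own symbols elsewhere. Since $h(p)-h(\beta p)\sim(1-\beta)h(p)$, that bound is asymptotically tight on modulo-sum channels.

### B. One Family of Sources for All Channels

Shannon asked whether suitable dependent sources can always approach his outer bound [2, Section 14]. Replacing translations by permutations yields such sources without reference to the channel.

Given $m_1,m_2\ge2$, put $\ell=m_1m_2$. Let $\mathcal T$ be the set of all maps from $[m_1]\times[m_2]$ to the permutations of $[\ell]$. Draw independent uniform variables $A_1\in[m_1]$, $A_2\in[m_2]$, and $V_1(t,\tau)\in[\ell]$ for $(t,\tau)\in[\ell]\times\mathcal T$. Define
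$$V_2(t,\tau)=\tau(A_1,A_2)\big(V_1(t,\tau)\big),\qquad S_j=(A_j,V_j).$$
We call this the $(m_1,m_2)$ *permutation source*. Each array $V_j$ is independent of $(A_1,A_2)$, and $(A_j,S_{j'})$ determines $S_j$. Thus $H(S_j|S_{j'})=\log m_j$.

**Theorem 4 (Permutation Sources).** Consider any DM-TWC and any $(R_1,R_2)$ such that, for some $P_{X_1,X_2}$,
$$0<R_1<I(X_1;Y_2|X_2),\qquad 0<R_2<I(X_2;Y_1|X_1).$$
For all large $n$, non-adaptive codes achieve rate $1/n$ for the permutation source with $m_j=\lceil2^{nR_j}\rceil$.

The proof is in Appendix B.

### C. A Converse for a Fixed Source

Theorems 3 and 4 use families of sources. The next result, proved in Appendix C, shows that one source does not suffice.

**Proposition 1.** For every balanced source $S$, there is a modulo-sum channel on which $\eta(S)<C_{\rm O}$.

## VI. Examples and Discussion

### A. Examples

**Example 1 (Binary Multiplying Channel).** Let $Y_1=Y_2=X_1X_2$ with binary inputs. It is known that $C\le0.6463$ [4] and $C_{\rm O}=0.6942\ldots$ [2].

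In Corollary 1, take $G=\mathbb Z_4$, let $Z$ be uniform on $\{1,2,3\}$, and set $X_j=0$ exactly when $U_j=0$. Given any $U_j\ne0$, the output is zero with probability $1/3$. Hence
$$0.6887<\tfrac34h(\tfrac13)\le\lim_{p\to0}\eta(p)<0.6943 .$$
The DSBS therefore comes within one percent of the outer bound. It also exceeds the efficiency $2/3$ of uncoded transmission of the tailored source in [1, Example 2].

**Example 2 (A Channel Requiring Both Joint and Adaptive Coding).** Let $q$ be a prime power and $v=q^2+q+1$. By Singer's theorem [16], there is a set $\mathcal D\subset\mathbb Z_v$ of size $q+1$ such that each nonzero element is a difference of two members in exactly one way.

Both terminals receive $X_1+X_2$ if this sum lies in $\mathcal D$, and an erasure otherwise. With $\Lambda=\log(q+1)$, the efficiencies for the DSBS are as follows.

| Coding method | Efficiency |
|---|---|
| SSCC with adaptive channel codes, any $p$ | at most $\frac12\Lambda+O(\sqrt\Lambda)$ |
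| Non-adaptive JSCC, any $p$ | at most $\frac34\Lambda+\frac12\log5$ |
| Adaptive JSCC, $p\to0$ | exactly $\log(q+2)$ |

The last row is Theorem 3, and the other two are proved in Appendix D. As $q\to\infty$, the gain over SSCC tends to the factor two permitted by (1).

### B. The Role of Adaptation

Examples 1, 2, and 4 of [1] each rule out either non-adaptive coding or SSCC. For large $q$, Example 2 above rules out both at once. The only adaptation it uses is the two-bit exchange per block, which occupies a vanishing fraction of the channel uses.

The constructions are asymptotic. The blocks for the DSBS must carry $\log(1/p)\gg1$ bits per disagreement, and the permutation sources have very large alphabets.

## VII. Conclusions

Gains from source correlation on a two-way channel do not require a source designed for that channel. Nearly identical binary strings beat SSCC whenever any balanced source does, and they approach Shannon's outer bound on modulo-sum channels. Permutation sources approach it on all channels. Whether $C_{\rm sync}=C_{\rm O}$ for every DM-TWC remains open, even for the multiplying channel.

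## Appendix

### A. Proof of Theorem 1

The DSBS is additive, so it suffices to prove
$$\sup_S\eta(S)\le C_{\rm sync}\le\liminf_{p\to0}\eta(p).$$

For the first inequality, let $\kappa>0$ be achievable for an additive source. For large $n$, a code with $K=\lfloor(\kappa-\epsilon)n\rfloor$ fits into $n$ channel uses. Each terminal obtains an estimate $\hat z$ of $Z^K$. It lists $\hat z$ if $\nu^K(\hat z)\le2^{-K(H(Z)-\epsilon)}$, and lists nothing otherwise. These are list codes on $G^K$ with vanishing error. Letting $\epsilon\to0$ gives $C_{\rm sync}\ge\kappa H(Z)$.

For the second inequality, take $(n,R,\delta_n)$ list codes with $\delta_n\to0$, and fix $0<R'<R$. Set
$$k=\left\lfloor\frac1{p\sqrt{\log(1/p)}}\right\rfloor,\qquad\lambda=kp,\qquad n=\left\lceil\frac{\log k}{R'}\right\rceil .$$
As $p\to0$,
$$\lambda\to0,\qquad kh(p)\sim\lambda\log k\to\infty,\qquad \varepsilon:=\delta_n+k2^{-nR}\to0.\tag{3}$$
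For fixed small $p$, divide the sources into $J$ blocks of length $k$, with $J\to\infty$. Write $(x,y)$ for a pair of corresponding blocks and $|x|$ for Hamming weight.

*Phase 1: Detection.* The terminals exchange $|x|$ and $|y|$ modulo 4 for all blocks. This takes at most $3/C$ channel uses per block, with vanishing error. Call a block *active* if $|y|-|x|$ is odd. For an active block, both terminals know the sign $\sigma\in\{1,-1\}$ with $\sigma\equiv|y|-|x|\pmod 4$.

*Phase 2: Location.* Reserve $\lceil\lambda J\rceil$ slots of $n$ channel uses and assign them to the active blocks in order. A block is active with probability strictly less than $\lambda$, so the slots suffice with probability tending to one. We may therefore analyze the system in which Phase 1 is correct and every active block is served. In that system the blocks are i.i.d.

For each active block, draw shared independent labels $z(1),\dots,z(k)\sim\nu$ and a shared uniform offset $\Omega\in G$. The terminals run the list code on
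$$U_1=\Omega+\sigma\sum_i x_i\,z(i),\qquad U_2=\Omega+\sigma\sum_i y_i\,z(i).$$
If exactly one position has its label in $\mathcal L_j$, terminal $j$ estimates the other block by flipping that position of its own. In all other cases, including inactive blocks, it uses its own block as the estimate.

Condition on blocks $x,y$ that differ only at position $i$. Then $y_i-x_i=\sigma$, so $U_2-U_1=z(i)$. Because of $\Omega$, the variable $U_1$ is uniform and independent of all labels. Hence $(U_1,U_2)$ is exactly the additive pair of the list code.

The other labels are independent of this pair and of the channel outputs. Each lies in $\mathcal L_j$ with probability at most $2^{-nR}$. Terminal $j$ thus fails with probability at most $\varepsilon$.

*Phase 3: Correction.* Let $W$ be the number of disagreements in a block. If $W=0$, the estimate is correct. If $W=1$, it is correct with probability at least $1-\varepsilon$ and never has more than two errors. If $W\ge2$, it has at most $W+1\le2W(W-1)$ errors.

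Since $\Pr\{W=1\}\le\lambda$ and $\mathbb E[W(W-1)]\le\lambda^2$, the expected number of errors is at most $2\lambda(\varepsilon+\lambda)$. By subadditivity and concavity of entropy, the error pattern has entropy at most
$$k\,h\big(2p(\varepsilon+\lambda)\big)=o(kh(p)).$$
Slepian–Wolf coding across the $J$ blocks, with the estimates as side information, corrects all errors with probability tending to one. It needs $o(kh(p))$ channel uses per block.

By (3), the total number of channel uses per block is
$$3/C+\lambda n+o(kh(p))=(1+o(1))\,kh(p)/R'.$$
Thus $\liminf_{p\to0}\eta(p)\ge R'$. Letting $R'\uparrow C_{\rm sync}$ completes the proof. ∎

### B. Proof of Theorem 4

Choose $\theta\in(0,1)$ and $R_j'$ with $R_j/\theta<R'_j<I(X_j;Y_{j'}|X_{j'})$. Put $n'=\lfloor\theta n\rfloor$, which is at most $\ell$ for large $n$. Round $P_{X_1,X_2}$ to a distribution whose entries are multiples of $1/\ell$. For large $n$, the strict inequalities are preserved.

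Choose $f_j:[\ell]\to\mathcal X_j$ with $|f_j^{-1}(x)|=\ell P_{X_j}(x)$. Given $(X_1,X_2)$, draw $B_1$ and $B_2$ independently and uniformly from the respective preimages. Each $B_j$ is uniform on $[\ell]$, and
$$I(B_j;Y_{j'}|B_{j'})=I(X_j;Y_{j'}|X_{j'}).$$
The matrix $\ell P_{B_1,B_2}$ is doubly stochastic. By Birkhoff's theorem, there is a random permutation $\Pi$ with $\Pr\{\Pi(b_1)=b_2\}=\ell P_{B_1,B_2}(b_1,b_2)$.

Draw shared maps $\tau_1,\dots,\tau_{n'}\in\mathcal T$ whose entries are independent copies of $\Pi$. Terminal $j$ reads $B_{j,t}=V_j(t,\tau_t)$ from its source symbol and sends $f_j(B_{j,t})$. The pairs $(B_{1,t},B_{2,t})$ are i.i.d. with law $P_{B_1,B_2}$. Given $(A_1,A_2)$, they are independent of all entries of the maps other than those at $(A_1,A_2)$.

For each $a\in[m_1]$, terminal 2 forms the candidate sequence
$$\big(\tau_t(a,A_2)^{-1}(B_{2,t})\big)_{t\le n'}.$$
The candidate for $A_1$ is $B_1^{n'}$. Given the true sequences and the outputs, every other candidate has law $\prod_tP_{B_1|B_2}(\cdot|B_{2,t})$. By Lemma 1, terminal 2 identifies $A_1$ with error probability at most $O(1/n)+m_12^{-n'R_1'}$, which tends to zero. Terminal 1 identifies $A_2$ in the same way.

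Fix maps for which the sum of the two error probabilities is $o(1)$. By Fano's inequality, $H(S_j|S_{j'},Y_{j'}^{n'})=o(n)$. Use this code on each source pair, and then apply Slepian–Wolf coding across pairs. For large $n$, the remaining $(1-\theta)n$ channel uses per pair carry the bin indices by time division. No encoder uses past outputs. ∎

### C. Proof of Proposition 1

On $\mathbb Z_v$ with $v\ge3$, let both terminals receive $X_1+X_2$ if it lies in $\{0,1\}$, and an erasure otherwise. Then $C_{\rm O}=\log3$. Let $Y$ equal $(X_1,X_2)$ when there is no erasure, and the erasure symbol otherwise. Both terminals can compute $Y$.

Suppose $\eta(S)=\log3$. Take deterministic codes with vanishing error and $KH_S/N\to\log3$. Let $t$ be uniform on $[N]$, put $T=(t,Y^{t-1})$, and let $X_1,X_2,Y$ refer to time $t$. Fano's inequality gives
$$KH_S-o(K)\le H(Y^N|S_j^K)\le N\,H(Y|X_j,T).$$
Hence $H(Y|X_j,T)\to\log3$ for $j=1,2$.

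Consider any input distribution with $H(Y|X_1)=H(Y|X_2)=\log3$. It gives equal mass to any two unerased input pairs that share a letter. These $2v$ pairs form a single cycle, so each has mass $1/(3v)$. It follows that $H(Y)\ge\frac23\log v$.

Since $\log 3$ is the maximum of each conditional entropy, compactness and Markov's inequality give $\liminf H(Y|T)\ge\frac23\log v$. On the other hand,
$$N\,H(Y|T)=H(Y^N)\le K\,H(S_1,S_2).$$
Therefore $\frac23\log v\le H(S_1,S_2)\log3/H_S$, which fails for large $v$. ∎

### D. Proof of the Bounds in Example 2

Call $x_1$ and $x_2$ *incident* if $x_1+x_2\in\mathcal D$. The difference-set property implies:

$(\ast)$ If $x_1$ and $x_1'$ are each incident with both $x_2$ and $x_2'$, then $x_1=x_1'$ or $x_2=x_2'$.

Muchnik [17] used this property of points and lines to bound common information.

*1) Separate coding.* We first show that every distribution $\mu$ on incident pairs satisfies, for all $s>0$,
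$$H(X_1|X_2)+H(X_2|X_1)\le\Lambda+s+5+\frac{4\Lambda}{s}\big(I(X_1;X_2)+1\big).\tag{4}$$

Call a letter *heavy* if its marginal probability exceeds $2^{-s-1}$. Let $F$ be the set of incident pairs with no heavy letter, and let $\rho$ be its measure under the product of the marginals.

Draw two letters independently from each marginal. By two applications of Cauchy–Schwarz, all four resulting pairs lie in $F$ with probability at least $\rho^4$. By $(\ast)$, this event requires a repeated letter that is not heavy, so $\rho^4\le2^{-s}$. Data processing then gives $I(X_1;X_2)\ge\mu(F)s/4-1$.

Now condition on which of three cases occurs: $X_1$ is heavy, only $X_2$ is heavy, or the pair lies in $F$. This lowers the left side of (4) by at most $2\log3$. The conditional sum is at most $\Lambda+s+1$ in the first two cases and $2\Lambda$ in the third. This proves (4).

Let $Y$ equal $(X_1,X_2)$ when the inputs are incident, and an erasure otherwise. Using $Y$ as the common output does not change the capacity. The dependence-balance bound [4] states that every achievable rate pair of a single-output channel satisfies
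$$R_j\le I(X_j;Y|X_{j'},T),\qquad j=1,2,$$
for some $P_{T,X_1,X_2}$ with $I(X_1;X_2|T)\le I(X_1;X_2|Y,T)$.

Let $E$ indicate incidence, and put $\pi=\Pr\{E=1\}$. Then
$$\pi I(X_1;X_2|T,E=1)+I(X_1;X_2|Y,T)=I(X_1;X_2|T,E)\le I(X_1;X_2|T)+1.$$
Hence $\pi I(X_1;X_2|T,E=1)\le1$. Averaging (4) over $T$ given $E=1$ yields
$$2C\le2+\pi\sum_{j}H(X_j|X_{j'},T,E=1)\le\Lambda+s+7+\frac{8\Lambda}{s}.$$
Taking $s=\sqrt\Lambda$ proves the first row.

*2) Non-adaptive coding.* Now let $Y_t$ be the original channel output at time $t$. Fano's inequality gives
$$2Kh(p)-o(K)\le\sum_{t=1}^N\big[H(Y_t|S_1^K)+H(Y_t|S_2^K)\big].\tag{5}$$

Fix $t$. Let $A$ be a uniform $K$-bit string, and let $Z,Z'$ be independent strings of i.i.d. Bernoulli$(p)$ bits. Form a square with terminal-1 vertices $A$ and $A\oplus Z\oplus Z'$, and terminal-2 vertices $A\oplus Z$ and $A\oplus Z'$. Each edge is distributed as $(S_1^K,S_2^K)$. Given any vertex, its two neighbors are conditionally i.i.d.

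The encoders are non-adaptive, so each vertex determines a channel input and each edge determines an output. For a vertex $w$, let $O_w$ be the pair of outputs on its edges, and let $n_w$ count the distinct unerased values in that pair. There are five patterns of erasure and equality, so
$$H(O_w|w)\le\log5+\Lambda\,\mathbb E[n_w].$$

If some edge is erased, both of its endpoints have $n_w\le1$. If none is erased, $(\ast)$ forces two opposite vertices to have equal inputs, and the other two vertices have $n_w=1$. In either case $\sum_wn_w\le6$. Therefore
$$4\big[H(Y_t|S_1^K)+H(Y_t|S_2^K)\big]=\sum_wH(O_w|w)\le4\log5+6\Lambda.$$
Substituting into (5) proves the second row. ∎
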